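# Sampling Balanced and Compact Redistricting Plans in Time Subexponential in the Number of Districts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sequential Monte Carlo (SMC) sampler of McCartan and Imai satisfies a central limit theorem, but the theorem does not say how much computation an accurate sample requires. The published running-time guarantees for their target distribution concern grid-like maps, and have the form $m^{O(n)}$ for $m$ geographic units and $n$ districts. We give a particle algorithm for square grids, with any fixed positive population tolerance, that runs in expected time $2^{\tilde O(\sqrt n)}m^{O(1)}$. It allows unequal unit populations and Lipschitz penalties on district totals. Its draws are independent and have a prescribed total variation error. They therefore satisfy the central limit theorem with the variance of exact independent sampling, and they obey error bounds at every sample size.

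## 1 Introduction

An enacted redistricting plan is often judged against an ensemble drawn from a specified distribution. Ideally, the guarantee behind such an ensemble would (1) hold at a finite sample size, (2) have a cost polynomial in the number $m$ of units, with a fixed exponent, and (3) deteriorate slowly with the number $n$ of districts.

The existing SMC guarantees are asymptotic. McCartan and Imai (2023, Proposition 1) prove a central limit theorem on a fixed map, without bounding the variance. They also identify the loss of particle diversity with many districts as an important weakness. O'Sullivan, Imai and McCartan (2026, Theorem 3.1) generalize the sampler and add almost sure convergence, again with no bound in terms of $m$ or $n$.

Rejection samplers do have finite guarantees. Charikar et al. (2022) draw a forest with $n$ trees and keep it if it is balanced. Cannon, Pegden and Tucker-Foltz (2024) prove that this takes time $m^{O(n)}$ on grids, and they also treat approximate balance on other lattices for fixed $n$. Cannon et al. (2025) give a faster method for $n=2$. As Akitaya et al. (2026) point out, the known bounds grow exponentially in $n$.

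We obtain the bound $2^{\tilde O(\sqrt n)}m^{O(1)}$ (Theorem 1). This is polynomial in $m$ for $n$ up to $(\log m)^2/(\log\log m)^{10}$. The algorithm cuts the map recursively along thin corridors and samples only the forest paths near each cut. The target differs from an easily sampled forest by $\tilde O(n)$ bits of information. We show that among $\tilde O(\sqrt n)$ parallel corridors, most carry only $\tilde O(\sqrt n)$ of these bits, however fine the map is.

Several ingredients are borrowed. Shifted dissections come from Baker (1994) and Arora (1998), and combining particles over a tree comes from Lindsten et al. (2017) and Kuntz, Crucinio and Johansen (2021). The outer loop is a particle Gibbs sampler (Andrieu, Doucet and Holenstein, 2010), analyzed in the manner of Lindsten, Douc and Moulines (2015) and Andrieu, Lee and Vihola (2018). The starting plan adapts the tube construction of Cannon, Pegden and Tucker-Foltz, and two proofs use the successive nets of Schramm (2000).

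The result has limits. The asymptotic theorems above apply to every graph and every compactness parameter $\rho$. Ours requires a square grid, the default value $\rho=1$, and a positive tolerance. Its constants are far too large for practical use.

Section 2 defines the problem, Section 3 presents the algorithm and the theorem, and Section 4 concludes. Proofs are in Appendix A and implementation details in Appendix B.

## 2 The Sampling Problem

### 2.1 The Setup

Let $G=(V,E)$ be the $L\times L$ grid, with $m=L^2$. A plan $\xi$ is an unlabeled partition of $V$ into $n\ge2$ connected districts $V_1,\dots,V_n$. Put $s=m/n$.

Each vertex has a population $\operatorname{pop}(x)\in\{1,\dots,\kappa\}$ and an attribute vector $a(x)\in[0,\kappa]^{d_0}$. The first two coordinates of $a(x)$ are $1$ and $\operatorname{pop}(x)$; the others might be vote counts. Both quantities extend additively to sets. Define
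$$\operatorname{dev}(\xi)=\max_i\left|\frac{\operatorname{pop}(V_i)}{\operatorname{pop}(V)/n}-1\right|,\qquad \tau(\xi)=\prod_i\tau(G[V_i]),$$
where $\tau$ counts spanning trees.

### 2.2 The Target Distribution

Fix $D\in(0,1)$ and a bounded Lipschitz function $f$, which we may take to be nonnegative. The target is that of McCartan and Imai with $\rho=1$:
$$\pi(\xi)\propto e^{-J(\xi)}\,\tau(\xi)\,\mathbf 1\{\operatorname{dev}(\xi)\le D\},\qquad J(\xi)=\sum_i f\big(a(V_i)/s\big).$$

Constants $C,c>0$ depend only on $D,\kappa,d_0,f$ and may change from line to line. We assume $s\ge s_0$ for a sufficiently large such constant $s_0$. Distances are in the maximum norm.

For an accuracy $\varepsilon\in(0,1)$, set
$$\bar n=n+\log(1/\varepsilon),\quad P=n+\lceil\log(m/\varepsilon)\rceil,\quad \Lambda=C_1\bar n\log P,\quad t=\big\lceil C_2\sqrt{\Lambda\log P}\,\big\rceil,$$
with $C_1,C_2$ large constants. Since $P\ge\log s_0$, we may assume that $P$ is large, $\Lambda\le P^2$ and $t\le P$.

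### 2.3 Rooted Forests and a Relaxed Target

A rooted forest $F$ gives each vertex an arrow, pointing to a neighbor or to a cemetery $\partial$, with no cycles. Vertices that point to $\partial$ are roots. With $\Delta$ the Laplacian of $G$ and $q=1/(sP)$, let
$$\mu(F)=q^{\#\text{roots}}/\det(\Delta+qI).$$
This is a probability measure (see Avena and Gaudillière, 2013).

Let $\sigma=(1-D)s/\kappa$, a lower bound on the number of vertices in a balanced district. Let $\mathcal I$ be the convex hull of the permitted integer district populations, and let $\lambda=P^{630}/s$. For a forest with exactly $n$ trees $V_1,\dots,V_n$, put
$$g(F)=\prod_i\frac{\sigma\,e^{-f(a(V_i)/s)}}{\max(|V_i|,\sigma)},\qquad \gamma(F)=\mu(F)\,g(F)\prod_i e^{-\lambda\operatorname{dist}(\operatorname{pop}(V_i),\mathcal I)}.$$
Both vanish on all other forests, and $g\le1$.

Let $Z^+$ be the total mass of $\gamma$, let $Z$ be its mass on balanced forests, and let $\pi^+=\gamma/Z^+$. We use the same symbols for the induced measures on plans. A tree on $V_i$ has $|V_i|$ possible roots, so $\pi^+$ conditioned on balance is $\pi$.

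**Lemma 1.** *In expected time $m^{O(1)}$ one can draw a balanced plan whose law is at most $e^\Lambda\gamma$. In particular, $Z\ge e^{-\Lambda}$ and $\pi^+\le e^{\Lambda}\mu$.*

**Lemma 2.** $Z^+\le CZ$.

By Lemma 2 it suffices to sample $\pi^+$. By Lemma 1, rejection from $\mu$ does so in at most $e^\Lambda$ expected trials. The next section replaces $\Lambda$ by roughly its square root.

## 3 The Proposed Algorithm

### 3.1 The Cutting Procedure

A *dissection* is a binary tree of rectangles, with the whole grid at level 0. Draw independent uniform indices $j_0,j_1,\ldots\in\{1,\dots,t\}$, and let $\ell=\lfloor\sqrt s/P^{320}\rfloor$.

A rectangle is a *leaf* if it is empty or its longer side $r$ is at most $\ell$. Otherwise we remove a line of vertices perpendicular to the longer side, which leaves two children.

* If $r\ge100t$, the node is *large*. Put $w=\lfloor r/(30t)\rfloor$ and fix $t$ candidate lines, $8w$ apart, in the middle third. At level $d$ we use candidate $j_d$.
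* If $r<100t$, the node is *small*. We use a middle line and put $w=0$.

The number of levels is at most some $d_*=O(\log P)$. The *corridor* and the *window* of a line consist of the vertices of the rectangle within distance $w$ and $3w$ of it, respectively.

The arrows of a forest are divided into *patches* $\alpha_v$, one for each node $v$. The *history* $H_v$ is the union of the patches at the strict ancestors of $v$. Vertices with no arrow in $H_v$ are *free*.

* At an internal node, start from every free vertex on the line and follow arrows while they remain at free vertices of the corridor. The patch consists of the arrows at the vertices visited.
* At a leaf, the patch consists of the arrows at all free vertices of the rectangle.

Every outside neighbor of a rectangle lies on an earlier line, so it is not free. Given the history, a possible patch $\alpha$ occurs exactly when the forest contains its arrows.

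A *tip* of an internal patch is a free vertex outside the patch to which one of its arrows points. The *ends* of the patch are its tips and its roots. Each end starts a *class*, made of the patch vertices that lead to it within the patch. A patch vertex that instead runs into the history joins the class it runs into. Thus the classes partition the vertices of a history. They are connected, because a tip has only one neighbor in its corridor. The *tips of $H_v$* are the earlier tips that are still free.

A patch is *admissible* if it forms no cycle with its history and satisfies the following condition.

* An internal patch has at most $C_3t\log P$ ends, where $C_3$ is a large constant.
* A leaf patch has at most one root, and any such root is reached within the patch from a tip of the history.

A forest is admissible if all its patches are. An admissible history has at most $X=\lceil d_*C_3t\log P\rceil$ classes.

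### 3.2 The Proposal Probability

Let $p$ be the walk that dies with probability $q/(4+q)$ at each step and otherwise tries a uniformly random direction, staying put if the move would leave $G$.

The *forest law* of a killed Markov chain draws one step from every state independently and conditions on having no cycle. The forest law of $p$ is $\mu$.

Given an admissible history $H$, the proposal $\nu_v(\cdot\mid H)$ is defined as follows.

* **Large node.** Let $W$ be the set of free vertices in the window. Independently assign to each class a uniform element of $\{\text{tips of }H\text{ in }W\}\cup\{\partial\}$. Consider $p$ on $W$, with each step into a class redirected to its assigned element and every other exit from $W$ killed. Draw from the forest law of this chain, and read off the patch from the underlying grid steps.
* **Small node.** Give each free vertex of the line a uniform arrow.
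* **Leaf.** A *pattern* specifies, for each tip of $H$ in the leaf, either the class it runs into or that it ends at the single root of the patch. Draw a uniform pattern. Then draw a uniform configuration with this pattern, ignoring the position of the root within its tree. Finally place the root, if there is one, uniformly in that tree. An infeasible pattern counts as an inadmissible draw.

**Lemma 3.** *There is $E_0=O(t\log^3P)$ with the following property. Let $H$ be admissible, and let $b$ denote an assignment of arrows that extends $H$ and has positive probability.*

*(a) At a large node, if $b$ assigns all vertices outside $W$, then $\mu(\alpha\mid b)\le e^{E_0}\nu_v(\alpha\mid H)$ for every patch $\alpha$.*

*(b) At a small node, $1\le e^{E_0}\nu_v(\alpha\mid H)$ for every patch $\alpha$.*

*(c) At a leaf, if $b$ assigns all vertices except the free vertices of the leaf, then $\pi^+(\alpha\mid b)\le m\,e^{E_0}\nu_v(\alpha\mid H)$ for every admissible $\alpha$.*

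### 3.3 Nested Particle Sampling

Let $N=\lceil 8e^{E_0}(8e^t)^{d_*}\rceil$. Put $N_v=N$ at internal nodes and $N_v=mN$ at leaves.

A *population* at $v$ consists of $N_v$ independent draws from $\nu_v$. Each admissible draw carries, for each child of $v$, an independent population grown with the extended history.

A *selection* picks one draw at the top node and, recursively, one selection from each population that this draw carries. If its patches are admissible and form a forest $F$, its weight is
$$\omega=\gamma(F)\Big/\prod_v\nu_v(\alpha_v\mid H_v).$$
Otherwise its weight is zero.

> **Algorithm 1.**
>
> (a) Draw $\xi$ as in Lemma 1.
>
> (b) Repeat $\lceil8\Lambda\rceil$ times:
>
> 1. Draw a uniform rooted spanning tree in each district, giving a forest $F$. Draw an independent dissection. If $F$ is inadmissible, skip steps 2 and 3.
> 2. Grow a population in which $F$ is *planted*. That is, the selection that always picks the first draw is set equal to $F$, and all other draws are random.
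> 3. Draw a selection with probability proportional to $\omega$, and replace $\xi$ by its plan.
>
> (c) If $\operatorname{dev}(\xi)\le D$, output $\xi$. Otherwise return to (a).

A *subtree* will mean a nonempty set $\mathcal T$ of nodes that is closed under taking ancestors. There are at most $4^k$ subtrees with $k$ nodes, so
$$\sum_{\mathcal T}8^{-|\mathcal T|}\le1.\tag{1}$$
Call $F$ *good* for a dissection if it is admissible and every subtree satisfies
$$\pi^+(\alpha_{\mathcal T})\le\prod_{v\in\mathcal T}\frac{N_v\,\nu_v(\alpha_v\mid H_v)}8.\tag{2}$$
Here the left side is the probability of agreeing with $F$ on the patches in $\mathcal T$. Call a plan *typical* if step (b)1 produces a good forest with probability at least $0.97$.

**Lemma 4.** *The atypical plans have $\pi^+$-probability at most $2e^{-3\Lambda}$.*

**Lemma 5.** *One iteration of (b) preserves $\pi^+$. If $\xi$ and $\xi'$ are typical, it moves from $\xi$ to $\xi'$ with probability at least $\pi^+(\xi')/7$.*

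We count real arithmetic, elementary functions, evaluations of $f$ and uniform random draws as single operations.

**Theorem 1.** *There is an absolute constant $b_0$ such that, for all $n\ge2$, all square grids with $m\ge s_0n$, and all $\varepsilon\in(0,1)$, Algorithm 1 outputs a balanced plan whose law is within total variation distance $\varepsilon$ of $\pi$. Its expected running time is at most*
$$m^{b_0}\exp\!\big(C\sqrt{\bar n}\,\log^5\bar n\big),\qquad \bar n=n+\log(1/\varepsilon).$$

**Corollary 1.** *Run the algorithm independently, using accuracy $\varepsilon/(j(j+1))$ for the $j$th plan. Let $\hat h_S$ be the average of a statistic $h$ over the first $S$ plans. Then $\hat h_S\to\mathbb E_\pi h$ almost surely, and*
$$\sqrt S\,(\hat h_S-\mathbb E_\pi h)\xrightarrow{d}\mathcal N\big(0,\operatorname{Var}_\pi h\big).$$
*If $0\le h\le1$, then for every $S$ and every $x>0$,*
$$\Pr\big(|\hat h_S-\mathbb E_\pi h|\ge x\big)\le2e^{-2Sx^2}+\varepsilon.$$
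*For $\varepsilon\ge1/S$, the expected total cost is $S^{1+o(1)}\,2^{\tilde O(\sqrt n)}\,m^{b_0}$.*

## 4 Concluding Remarks

On square grids, the asymptotic guarantee for SMC redistricting can be replaced by a finite-sample guarantee whose cost is subexponential in the number of districts and a fixed polynomial in the size of the map.

We prove no lower bound, and a sampler polynomial in both $m$ and $n$ may exist. Extending Theorem 1 to exact balance would require sharper estimates than Lemmas 1 and 2. Extending it to irregular precinct graphs would require substitutes for the rectangular dissection and for the random walk estimates used below.

## Appendix A. Proofs

We use three groups of standard facts.

**(F1)** (Wilson, 1996; Lyons and Peres, 2016, Chapter 4.) Independent steps of a substochastic matrix $Q$ form no cycle with probability $\det(I-Q)$. In particular, this determinant does not decrease when entries of $Q$ decrease. Under the forest law, prescribed steps $\alpha$ occur with probability
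$$Q(\alpha)\,\frac{\det(I-Q^\alpha)}{\det(I-Q)}.$$
Here $Q(\alpha)$ is the product of their probabilities, and $Q^\alpha$ makes these steps deterministic. Wilson's algorithm samples the forest law by loop-erased walks, whose starting points may be chosen adaptively.

**(F2)** (Feder and Mihail, 1992; Lyons and Peres, 2016, Chapters 4 and 10.) Under a weighted spanning tree measure, increasing functions of disjoint edge sets are negatively correlated. The restriction of the tree to a connected subgraph is stochastically dominated by the random spanning tree of that subgraph.

**(F3)** (Lawler and Limic, 2010, Chapters 6 and 8.) A planar simple random walk started within distance $r$ of a connected set of diameter at least $r$ hits that set before moving distance $4r$, with probability at least $c$. Positive harmonic functions satisfy the Harnack inequality. A walk started in the middle third of a strip of width about $6w$ exits at any given vertex with probability at most $C/w$. These statements also hold on $G$, whose walk is the planar walk folded by reflections.

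### A.1 Proof of Lemma 1

Divide the grid into $\lfloor\sqrt n\rfloor$ vertical bands, and divide these into $n$ rectangles in total. Since $s\ge s_0$, the rectangles can be given sides of order $\sqrt s$ and populations within a factor $1\pm D/2$ of the ideal. There are $n-1$ dividing segments. Surround each by a tube of width $\delta\sqrt s$, where $\delta$ is a small constant, and extend the horizontal tubes across the vertical ones.

In the dual graph $G^*$, let $B$ initially be the outer vertex. We add one path to $B$ for each tube, treating the vertical tubes first. An *excursion* starts on $B$ at one end of the tube, stays in the tube and off $B$, and stops on $B$ at the other end. A vertical excursion runs upward and must never fall more than $\delta\sqrt s$ below its previous maximum height. An excursion with $k$ steps has weight $4^{1-k}$. Draw one in proportion to its weight, keep its first edge, and loop-erase the rest.

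By Wilson's algorithm, the excursions that give a particular path $\eta$ have total weight at most $\tau(G^*/(B\cup\eta))/\tau(G^*/B)$.

To bound the total weight of all excursions from below, let $y$ be the center of the tube. A walk from $y$ reaches $B$ at a specified end without leaving the tube with probability at least $c$ in a horizontal tube. In a vertical tube it does so, while backtracking by at most $\delta\sqrt s/2$, with probability at least $e^{-C\sqrt n}$. Both bounds follow by steering the walk through a chain of squares.

By the last-exit decomposition, forbidding returns to $y$ costs at most a factor equal to the Green function at $y$, which is $O(\log m)$. Now reverse a nonreturning walk to one end and append a walk to the other end. This shows that the total weight is at least $c/\log m$ for a horizontal tube and at least $e^{-C\sqrt n}/\log m$ for a vertical tube.

The final graph $B$ has $n$ faces. The boundary of each lies within $O(\delta\sqrt s)$ of the boundary of its rectangle. For small $\delta$, the faces therefore form a balanced plan $\xi$. This plan determines all the paths, and planar duality gives $\tau(G^*/B)=\tau(\xi)$. The ratios above telescope, so $\xi$ is drawn with probability at most
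$$(C\log m)^n\,\tau(\xi)/\tau(G).$$

The reciprocals of the nonzero eigenvalues of $\Delta$ sum to $O(m\log m)$. Hence
$$\det(\Delta+qI)\le qm\,\tau(G)\,e^{Cqm\log m}\le e^{Cn}\tau(G),$$
and
$$\gamma(\xi)=\frac{(q\sigma)^ne^{-J(\xi)}\tau(\xi)}{\det(\Delta+qI)}\ge\Big(\frac cP\Big)^n\frac{\tau(\xi)}{\tau(G)}.$$
This proves the first claim for large $C_1$. Summing over $\xi$ gives $Z\ge e^{-\Lambda}$, and $\gamma\le\mu$ then gives $\pi^+\le e^\Lambda\mu$.

Each excursion can be sampled by a Doob transform, with the running maximum included in the state. The unconditioned duration has an exponential tail at scale $m$, and the conditioning event has probability at least $e^{-C\sqrt n}/m^{O(1)}$. The expected time is therefore polynomial. ∎

### A.2 Proof of Lemma 2

If $s<P^{622}$, then $\lambda\ge\Lambda$. Populations are integers, so $Z^+\le Z+e^{-\lambda}\le2Z$. Assume from now on that $s\ge P^{622}$, and put
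$$w_1=\lfloor\sqrt s/P^{310}\rfloor,\quad w_2=P^{11}w_1,\quad w_3=P^{15}w_1,\quad k_0=P^{284}.$$
Condition $\mu$ on a root set $R$ of size $n$. The forest is then uniform among those rooted at $R$. We first find many independent sources of population fluctuation, and then use them to smooth the balance threshold.

**Step 1: a skeleton.** Run Wilson's algorithm from the vertices whose coordinates are multiples of $2^jw_2$, for $j$ decreasing from $\lceil\log_2(L/w_2)\rceil=O(\log P)$ to $0$. The *skeleton* is the union of $R$ and these branches. Tile the grid by boxes of side $w_1$. A walk *marks* a box if it visits the box at a vertex within $5w_1$ of the skeleton that existed when the walk began.

By (F3), a walk that is within $r$ of the skeleton and farther than $3r$ from $R$ is absorbed with probability at least $c$ before moving $4r$. Apply this in successive annuli, or at successive newly marked boxes. Only $O(n)$ of these are near a root, and $n\le P$. Hence each of the following fails with probability at most $e^{-cP^3}$:

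1. a given walk of stage $j$ stays within $P^32^jw_2$ of its start;
2. that walk marks at most $P^3$ boxes;
3. given the finished skeleton, a walk from a given vertex is absorbed before moving $P^3w_2$.

Recall that $\log m\le P$. Outside an event of probability $e^{-2\Lambda}$, items 1 and 2 hold for all the walks, and every branch of the forest reaches the skeleton before moving $P^3w_2$. We work under these conclusions. A square of side $10w_2$ is then visited by $O(P^6)$ walks per stage, so it meets at most $P^{10}$ marked boxes.

Suppose also that every tree has at least $\sigma/2$ vertices. Then the skeleton of each tree has diameter at least $c\sqrt s$.

**Step 2: contested sites.** A *site* for two trees is a vertex at distance at least $cw_1$ from the skeleton, from which each of the two trees has harmonic measure at least $1/(8n)$.

Color the trees red and blue, using both colors. Give every vertex the color of a nearest skeleton vertex, which is within distance $w_2$.

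There are bichromatic edges in $c\sqrt s$ distinct rows or columns. To see this, suppose that the red skeleton meets $c\sqrt s$ rows. We are done unless one of them is entirely red. In that case we are done if the blue skeleton meets $c\sqrt s$ columns. Otherwise it meets $c\sqrt s$ rows, and we are done unless one of them is entirely blue. But then every column is bichromatic.

Take a bichromatic edge farther than $10w_2$ from $R$. Consider the square rings around one endpoint, with radii in $[2w_2,3w_2]$. Their intersections with $G$ are connected, and skeletons of both colors cross them. Each marked box comes within $10w_1$ of at most $22w_1$ rings. So some ring stays farther than $10w_1$ from every marked box.

Let $u$ be the harmonic measure of the red skeleton. This ring has adjacent vertices $z,z'$ with $u(z)\ge1/2>u(z')$. By iterating (F3), choose $\delta'>0$ so that a walk started on the ring within $\delta'w_1$ of the skeleton is absorbed before moving $w_1$ with probability at least $0.9$.

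If both $z$ and $z'$ were that close to the skeleton, there would be red and blue skeleton vertices within $w_1$ of $z$ and $z'$, respectively. The later of these two vertices would lie in a marked box, which is impossible. Therefore $z'$ is at distance at least $\delta'w_1-1$ from the skeleton, and harmonicity gives $1/8\le u(z')<1/2$. So $z'$ is a site for some red tree and some blue tree.

For every coloring, we thus obtain at least $c\sqrt s/w_3-n>n^2k_0$ such sites that are pairwise more than $10w_3$ apart. Choose a maximal family of sites, pairwise more than $3w_3$ apart, in which each site is assigned one of its pairs of trees and no pair is used more than $k_0$ times. The pairs used exactly $k_0$ times form a connected graph on the $n$ trees. Otherwise, coloring one component red would supply an additional site. The size $k$ of the family satisfies $k_0\le k\le n^2k_0$.

**Step 3: independent cells.** Reveal the branches from the ring of radius $w_3$ around each chosen site. The unrevealed vertices inside a ring form its *cell*. Let $\mathcal H$ record $R$ and all arrows outside the cells. Given $\mathcal H$, the cells contain independent uniform forests rooted on the revealed vertices.

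The new branches stay within $P^3w_2$ of the rings. By item 3, each site still has harmonic measures $u_i,u_j\ge1/(9n)$ for its assigned pair.

For $x,y$ in one cell and $i\ne j$, run Wilson's algorithm from $x$ and then from $y$. Let $z$ be the point at which the second walk hits the new branch of $x$, if it does. The strong Markov property gives
$$\operatorname{Cov}\big(\mathbf 1_{x\in V_i},\mathbf 1_{y\in V_j}\mid\mathcal H\big)=-\mathbb E\big[\mathbf 1_{x\in V_i}\,u_j(z);\ z\text{ exists}\mid\mathcal H\big]\le0.$$
For the assigned pair, and for $x,y$ within $cw_1$ of the site, (F3) shows that this is at most $-c/n^2$.

Let $Y_i=\operatorname{pop}(V_i)-\operatorname{pop}(V)/n$. Given $\mathcal H$, write
$$Y=y+\sum_{e=1}^k\eta_e,$$
where the cell contributions $\eta_e$ are independent and centered, and have Euclidean norm at most $A=Cw_3^2$.

The covariance matrix $\Sigma$ of $Y$ has zero row sums and nonpositive off-diagonal entries. It is therefore a graph Laplacian, with weights at least $ck_0w_1^4/n^2$ on a connected graph. A connected unweighted graph on $n$ vertices has spectral gap at least $n^{-2}$. Hence, on vectors with zero sum,
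$$\Sigma\succeq ck\,w_1^4n^{-6}\,I\succeq kA^2P^{-67}I.\tag{3}$$

Call $\mathcal H$ *regular* if $k_0\le k\le n^2k_0$ and (3) holds. We have shown that, with probability at least $1-e^{-2\Lambda}$, either $\mathcal H$ is regular or some tree has fewer than $\sigma/2$ vertices.

**Step 4: moving the threshold.** This step is an approximate integration by parts, as in Stein's method. Put
$$\beta=P^{-71}/A,\qquad b=2\Lambda/\beta,\qquad x_0=D\operatorname{pop}(V)/n.$$
Then $b\le s/P$ and $\lambda b\ge\Lambda$. Let $\varphi(z)=\int_0^z\min(1,\max(0,r))\,dr$. For $|x-x_0|\le b$, define
$$\Phi=\Phi_x(Y)=\exp\Big(-\sum_i\varphi\big(\beta(|Y_i|-x)\big)\Big),\qquad \Psi(x)=\mathbb E_\mu[g\Phi_x].$$
We have $0\le\partial_x\Phi\le-Y\cdot\nabla\Phi/x$ and $|\nabla\Phi|\le\sqrt n\beta\Phi$. Within distance $A$ of a point, $\nabla\Phi$ has Lipschitz constant $O(n\beta^2\Phi)$.

Condition on a regular $\mathcal H$. Let $v=\Sigma^{-1}y$, with the inverse taken on vectors with zero sum, and let $\zeta=v\cdot(Y-y)$. By (3) and $|y|\le Cns$,
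$$|v|\le CsP^{68}/(kA^2).$$

Replacing the attribute contributions of cell $e$ by their means makes $g$ and $\Phi$ independent of $\eta_e$, and changes $g$ by a factor $1+O(A/s)$. Expand $\Phi$ to first order about that point and use $\mathbb E\eta_e=0$. This gives
$$\mathbb E[(v\cdot\eta_e)\,g\Phi]=\mathbb E\big[g\,(\operatorname{Cov}(\eta_e)v)\cdot\nabla\Phi\big]+O\big(|v|A(n\beta^2A^2+A/s)\big)\,\mathbb E[g\Phi].$$
Summing over $e$ yields
$$\mathbb E[g\,y\cdot\nabla\Phi]=\mathbb E[\zeta g\Phi]+O(s\beta/P^2)\,\mathbb E[g\Phi].$$
Hoeffding's inequality and $g\Phi\le1$ give
$$\mathbb E[|\zeta|g\Phi]\le C\sqrt{k\Lambda}\,|v|A\,\big(\mathbb E[g\Phi]+e^{-\Lambda}\big)\le\frac{Cs\beta}{P^2}\big(\mathbb E[g\Phi]+e^{-\Lambda}\big).$$
Also $|(Y-y)\cdot\nabla\Phi|\le kA\sqrt n\beta\Phi\le s\beta\Phi/P^2$. Since $x\ge cs$, these estimates combine to give
$$\mathbb E[g\,\partial_x\Phi\mid\mathcal H]\le C\beta P^{-2}\big(\mathbb E[g\Phi\mid\mathcal H]+e^{-\Lambda}\big).$$

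On the irregular event we use $\partial_x\Phi\le n\beta\Phi$. If some tree has fewer than $\sigma/2$ vertices, then $\Phi\le e^{-c\beta s}\le e^{-2\Lambda}$. So the irregular event contributes at most $2n\beta e^{-2\Lambda}$. Averaging over $\mathcal H$, we obtain
$$\Psi'(x)\le (C/b)\big(\Psi(x)+e^{-\Lambda}\big).$$

On unbalanced forests $\Phi_{x_0-b}\le e^{-\Lambda}$, so $\Psi(x_0-b)\le2Z$. Grönwall's inequality gives $\Psi(x_0+b)\le CZ$. Finally,
$$Z^+\le\Psi(x_0+b)+e^{-\lambda b}\le CZ.\qquad∎$$

### A.3 Proof of Lemma 3

Part (b) holds because the line has at most $100t$ vertices, each with at most five possible arrows.

For part (c), let $M$ be the number of configurations that have the same pattern as $\alpha$, ignoring the position of the root. We may assume $\pi^+(\alpha\mid b)>0$. Arrows of $b$ enter the free part of the leaf only at tips. Hence all $M$ configurations, rooted arbitrarily, complete $b$ to forests with $n$ trees and with the same partition outside the leaf.

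The values of $\log\gamma$ on these forests differ by at most $C(\lambda+1/s)\ell^2\le1$. Thus $\pi^+(\alpha\mid b)\le e/M$. On the other hand, $\nu_v(\alpha\mid H)\ge(X+1)^{-X}/(mM)$. This proves (c).

It remains to prove part (a).

**The conditional chain.** Let $\Pi$ be the set of classes, and let $W_0\subset W$ be the free part of the corridor. Call a free vertex of the rectangle at distance $3w+1$ from the line a *side exit*.

Define a chain $Q$ on $W\cup\Pi$. From a vertex of $W$, take a step of $p$. From a class, move to its tip, or to $\partial$ if its end is a root. In either case, continue along $b$ until the position is in $W$, in a class, or at $\partial$. Then $\mu(\cdot\mid b)$ is the forest law of $Q$. A path that comes from free vertices outside $W$ can enter $W$ only at distance $3w$ from the line.

Call a class *inner* if its end is a tip in $W$ within $2w$ of the line, and *outer* otherwise. Let $K$ be the chain $Q$ watched on $U=W_0\cup\Pi$. An excursion between visits to $U$ is *long* in either of two cases:

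* it starts in $W_0$ or at an inner class, and it uses a side exit;
* it starts at an outer class and ends in $W_0$.

Let $K_0\le K$ be obtained by killing the long excursions. Define $K^\alpha$ and $K_0^\alpha\le K^\alpha$ in the same way from $Q^\alpha$. The patch $\alpha$ alters only rows in $W_0$. Taking Schur complements in (F1) therefore gives
$$\mu(\alpha\mid b)=p(\alpha)\frac{\det(I-K^\alpha)}{\det(I-K)}\le\underbrace{p(\alpha)\frac{\det(I-K_0^\alpha)}{\det(I-K_0)}}_{\nu^0(\alpha)}\cdot\frac{\det(I-K_0)}{\det(I-K)}.\tag{4}$$

Consider the chain on $W\cup\Pi$ in which side exits are killed, inner classes move to their tips, and outer classes move according to $K$ restricted to $\Pi$. Watched on $U$, this chain is $K_0$. So $\nu^0(\alpha)$ is the probability of $\alpha$ under its forest law. Conditional on the steps taken at the classes, that law is one of the at most $(X+1)^X$ laws averaged in $\nu_v$. Therefore
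$$\nu^0(\alpha)\le(X+1)^X\,\nu_v(\alpha\mid H).\tag{5}$$

**The determinant ratio.** The *gate* of a long excursion is its first side exit in the first case, and its starting class in the second. Factor $K-K_0=M_1M_2$. Here $M_1(u,y)$ is the probability that the excursion from $u$ is long with gate $y$, and $M_2(y,\cdot)$ is the conditional subprobability law of its endpoint. With $T=(I-K_0)^{-1}M_1$,
$$\log\frac{\det(I-K_0)}{\det(I-K)}=-\log\det(I-M_2T)=\sum_{k\ge1}\frac{\operatorname{tr}\big((M_2T)^k\big)}k.\tag{6}$$

We first bound the row sums of $T$. During an uninterrupted stretch of the walk $p$ in $W$, the displacement perpendicular to the line is a martingale with increments at most 1. The expected duration of the stretch is thus at least $w^2$ times the probability that this displacement reaches $w$. So the probability of dying during the stretch is at least $\theta=qw^2/5$ times that probability. Since $w\ge r/(60t)$ and $r>\ell$, we have $\theta\ge P^{-C}$.

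A long excursion of the first kind has displacement at least $w$ in its first stretch. One of the second kind has such a displacement in its last stretch, and for it we sum the preceding bound over stretches. In both cases the deaths counted are disjoint from the events counted by $K_0$ and $M_1$. Hence $K_0\mathbf 1+(1+\theta)M_1\mathbf 1\le\mathbf 1$, and so
$$T\mathbf 1\le(1+\theta)^{-1}\mathbf 1.$$

Next we bound the columns. The entry $T(u,y)$ is the probability that the first long excursion from $u$ has gate $y$. Split according to whether a class has been visited by then. By (F3),
$$T(u,y)\le\frac Cw\,\mathbf 1\{y\text{ is a side exit}\}+\max_{z\in\Pi}T(z,y).$$
There are $O(tw)$ side exits, so $\sum_y\max_uT(u,y)\le Ct+X$. Together, the two bounds give
$$\operatorname{tr}\big((M_2T)^k\big)\le(Ct+X)(1+\theta)^{-(k-1)}.$$
The sum in (6) is therefore $O(X\log P)$. Combining this with (4) and (5) proves (a). ∎

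### A.4 Proof of Lemma 4

Draw $F\sim\pi^+$ and an independent dissection. Fix a level $d$ and condition on $j_0,\dots,j_{d-1}$. There are at most $P^C$ pairs $(v,j)$ consisting of a large node at this level and a candidate line, and their windows are disjoint. Write $\alpha_{v,j}$ and $\nu_{v,j}$ for the corresponding patch and its proposal probability.

**Few candidates have many ends.** Each side of a corridor, with the line excluded, is a rectangle of width $w$ and length $O(tw)$. Let $\chi$ be the maximum number of vertex-disjoint forest paths that cross its width. Distinct tips on that side give disjoint crossings, so there are at most $\chi$ of them.

We claim that the uniform spanning tree of this rectangle satisfies
$$\mathbb E\,e^{\chi}\le e^{Ct}.\tag{7}$$
This is immediate for bounded $w$. Otherwise, draw the crossings from left to right. Between any two consecutive crossings there is a face in the central column, and its branch in the dual tree must leave through the left or right side. These branches have distinct last edges. Thus $\chi-1$ is at most the number of walks absorbed on those two sides when Wilson's algorithm for the dual tree is run from any set containing the central column.

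For $i=0,1,\dots,\lceil\log_2w\rceil$, start walks from a net of mesh $\lceil w2^{-i}\rceil$ in the central band of half-width $w/(4(i+1))$. Stage $i$ has $O(t4^i)$ walks. For $i\ge1$, a walk that reaches a side must cross a zone of width of order $w/i^2$ in which every point is within $O(w2^{-i})$ of an earlier branch. These branches are attached to the boundary. By (F3), the walk reaches a side with conditional probability at most $Ce^{-c2^i/i^2}$. These probabilities sum to $O(t)$, which proves (7).

Let $\chi_{v,j}$ be the sum of the crossing numbers on the two sides of a corridor. The measure $\mu$ is a weighted spanning tree measure on $G$ with $\partial$ adjoined. By (F2) and (7), every set $\mathcal S$ of pairs satisfies $\mathbb E_\mu\exp(\sum_{\mathcal S}\chi_{v,j})\le e^{Ct|\mathcal S|}$. Summing over $\mathcal S$ gives, for a large constant $C'$,
$$\mathbb E_\mu\exp\sum_{v,j}(\chi_{v,j}-C't\log P)_+\le\big(1+e^{Ct-C't\log P}\big)^{P^C}\le e.$$
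Since $\pi^+\le e^\Lambda\mu$, except with probability $e^{1-4\Lambda}$ we have
$$\sum_{v,j}(\chi_{v,j}-C't\log P)_+\le5\Lambda.\tag{8}$$

The forest has only $n\le\Lambda$ roots. Take $C_3=C'+100$. Under (8), at most $6\Lambda/t$ indices $j$ give some node at level $d$ too many ends. Small nodes never have too many.

**Few candidates carry much information.** Let $\mathcal F$ denote all patches at levels less than $d$. Suppose that $\pi^+(\mathcal F)>0$ and that the internal patches in $\mathcal F$ are admissible. Define
$$Y_j=1+\sum_{\mathcal T,\mathcal S}8^{-|\mathcal T\cup\mathcal S|}\,\frac{\pi^+(\alpha_{\mathcal S,j}\mid\alpha_{\mathcal T})}{\prod_{v\in\mathcal S}e^{E_0}\nu_{v,j}}.$$
The sum is over subtrees $\mathcal T\cup\mathcal S$ in which $\mathcal T$ lies at levels less than $d$ and $\mathcal S$ is a nonempty set of large nodes at level $d$.

Expand $\prod_{j=1}^tY_j$. Each term involves patches in disjoint windows. By the chain rule and Lemma 3(a), its denominator is at least the joint $\mu$-probability of those patches given $\mathcal F$. Its numerator is a product of probability mass functions, one for each index $j$ involved. Apart from its powers of $8$, the term therefore has conditional $\mu$-expectation at most 1. By (1),
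$$\mathbb E_\mu\Big[\prod_jY_j\Bigm|\mathcal F\Big]\le2^t.$$

Use $\pi^+\le e^\Lambda\mu$ again. The probability that the earlier internal patches are admissible and yet
$$\prod_jY_j\le2^te^{5\Lambda}\tag{9}$$
fails is at most $e^{-4\Lambda}$. Every $Y_j$ is at least 1. So under (9), at most $1+5\Lambda/t$ indices have $Y_j>e^t$.

**Conclusion.** Discard the plans for which, given the plan, a failure of (8) or (9) at some level has probability above $0.01$. By Markov's inequality, they have mass at most $e^{-3\Lambda}$. Discard also the plans that have a district with fewer than $\sigma/2$ vertices. They have mass at most $e^{\Lambda-c\lambda s}\le e^{-3\Lambda}$.

Fix a remaining plan. The index $j_d$ is independent of $F$ and of the earlier indices. So, apart from failures of (8) or (9), the probability of ever selecting an exceptional index is at most
$$d_*\big(1/t+11\Lambda/t^2\big)\le0.01,$$
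provided $C_2$ is large.

The roots are independent and uniform in their districts. Two of them lie within distance $\ell$ with probability at most $Cn^2\ell^2/s\le0.01$, and no district fits inside a leaf. Hence, with probability at least $0.97$, the forest is admissible and $Y_{j_d}\le e^t$ at every level.

On this event, expand $\pi^+(\alpha_{\mathcal T})$ by the chain rule, level by level. Within each level, treat the large nodes first using $Y_{j_d}\le e^t$, and then the other nodes using Lemma 3(b) and (c). The result is
$$\pi^+(\alpha_{\mathcal T})\le\big(e^t8^{|\mathcal T|}\big)^{d_*}\prod_{v\in\mathcal T}m^{\mathbf 1\{v\text{ is a leaf}\}}\,e^{E_0}\,\nu_v(\alpha_v\mid H_v).$$
By the choice of $N$, this implies (2). ∎

### A.5 Proof of Lemma 5

Given the plan, step (b)1 draws $F$ from its conditional law under $\pi^+$.

Fix the dissection. By symmetry we may plant $F$ at uniformly random positions. When $F\sim\pi^+$ is admissible, the joint mass of the population and the planted selection is proportional to the unplanted probability of the population times the weight $\omega$ of the selection. Redrawing the selection in proportion to $\omega$ is therefore a Gibbs update. Inadmissible forests are left unchanged. This proves invariance.

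Now let $F$ and $F'$ be good, and put $\hat Z=\sum\omega/\prod_vN_v$, where the sum is over all selections. There are at least $\frac12\prod_vN_v$ selections whose top draw is not the planted one. Each equals $F'$ with probability $\prod_v\nu_v(\alpha'_v\mid H'_v)$. Conditional on this, both $F$ and $F'$ are planted. By Jensen's inequality,
$$\Pr(F\to F')\ge\frac{\gamma(F')}{2\,\mathbb E[\hat Z\mid F,F'\text{ planted}]}.$$

Selections that avoid both planted top draws contribute at most $Z^+$ to this expectation. Any other selection shares its draws with one of the planted forests on exactly some subtree $\mathcal T$, and its other draws are random. There are at most $\prod_{v\notin\mathcal T}N_v$ such selections. By (2), their total contribution is at most
$$\frac{Z^+\,\pi^+(\alpha_{\mathcal T})}{\prod_{v\in\mathcal T}N_v\,\nu_v(\alpha_v\mid H_v)}\le8^{-|\mathcal T|}Z^+.$$
By (1), the expectation is at most $3Z^+$. Hence $\Pr(F\to F')\ge\pi^+(F')/6$.

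For typical $\xi$ and $\xi'$, independently drawn forests of the two plans are both good for a common random dissection with probability at least $0.94$. Averaging gives a transition probability of at least $0.94\,\pi^+(\xi')/6\ge\pi^+(\xi')/7$. ∎

### A.6 Proofs of Theorem 1 and Corollary 1

By Lemma 1 and invariance, the law of the chain is at most $e^\Lambda\pi^+$ at every iteration. Couple it to a stationary copy. Whenever both plans are typical, Lemmas 4 and 5 allow the two copies to meet in the next iteration with probability at least $1/8$. After $k=\lceil8\Lambda\rceil$ iterations, the distance from $\pi^+$ is therefore at most
$$(7/8)^k+2k(e^\Lambda+1)e^{-3\Lambda}\le2e^{-\Lambda}.$$
By Lemma 2, step (c) accepts with probability at least $c$. The output is then within $Ce^{-\Lambda}\le\varepsilon$ of $\pi$.

Appendix B bounds the expected cost by $m^{O(1)}\exp(C\sqrt{\bar n}\log^5P)$, with an absolute exponent of $m$. If $\log m\le\bar n^2$, then $\log P=O(\log\bar n)$. Otherwise $\sqrt{\bar n}\log^5P=o(\log m)$, and the exponential is at most $Cm$. This proves the theorem.

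For the corollary, couple the outputs to independent exact draws from $\pi$. The error probabilities sum to at most $\varepsilon$. So the two sequences agree entirely with probability at least $1-\varepsilon$, and almost surely they differ only finitely often. The strong law, the classical central limit theorem and Hoeffding's inequality now give the three claims. The cost follows from Theorem 1 with $\bar n=n+O(\log S)$. ∎

## Appendix B. Implementation Details

### B.1 Computing the Proposals

At a large node, Wilson's algorithm takes expected time $O(m/q)$. By (F1), $\nu_v$ is an average of at most $(X+1)^X$ explicit determinant ratios. Small nodes are immediate.

For leaves we use the following result of Kenyon and Wilson (2011, Section 2). Consider a planar graph with $k$ terminals on its outer face. A *grove* is a spanning forest in which every tree contains a terminal, and it induces a noncrossing partition of the terminals. For each noncrossing partition, count the spanning trees of the graph obtained by merging terminals accordingly. This vector of counts equals an explicit nonsingular $0/1$ matrix times the vector that counts groves by partition. An entry of the matrix is 1 exactly when the two partitions have $k+1$ parts in total and their join has one part.

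Grove counts can thus be computed in time $2^{O(k)}m^{O(1)}$. To sample a uniform grove with a given partition, repeatedly delete or contract an edge from a terminal to a nonterminal, with the correct conditional probability. The terminals remain on the outer face. When only terminals remain, enumerate the forests on them, with parallel edges as weights. The total time is $k^{O(k)}m^{O(1)}$.

Now let $U$ be a connected component of the free vertices of a leaf. Every vertex of the history is joined to the boundary of $G$ through other such vertices, by way of the cutting lines. Hence all edges leaving $U$ lie in the outer face of $G[U]$, and they have a cyclic order.

Label each of these edges by the class it enters. The classes are disjoint and connected, so planarity excludes a cyclic subsequence $a,b,a,b$. The labels therefore form at most $2X$ runs. For each tip in $U$, make one of the edges from it to the history a separate run. Then give each run its own new vertex, as the common outer endpoint of its edges.

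These new vertices and the tips form $O(X)$ terminals on the outer face. The configurations with a given pattern are the groves that satisfy three conditions:

* no tree contains two run vertices;
* each tip assigned to a class is joined to a run with that label;
* the tips assigned to the root form a single tree with no run vertex.

These are conditions on the terminal partition, and different components $U$ are independent. So the leaf proposal can be sampled and evaluated in time $X^{O(X)}m^{O(1)}$.

### B.2 Drawing a Selection

A selection from a population at $v$ assigns arrows to all free vertices of its rectangle. If it creates no cycle, each of these vertices either runs into a class of $H_v$ or ends at a new root. Call a new root *open* if a tip of $H_v$ leads to it. The tree of any other new root is a finished district.

The *summary* of the selection records:

* the number of new roots, with selections discarded if it exceeds $n$;
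* the class or open root to which each tip of $H_v$ in the rectangle leads;
* for each class and each open root, the attribute total of the free vertices of the rectangle that lead to it.

The contributions of each patch to these totals are rounded to multiples of $s/P^{C_4}$. There are then $P^{O(X)}$ possible summaries.

The summary at $v$ is determined by the patch at $v$ and the summaries at its two children. The same data reveal any new cycle and any newly finished district. When a district is finished, we multiply in its factor of $\gamma$, evaluated at the rounded totals. The factor $\mu(F)$ is constant on forests with $n$ roots.

Each total undergoes $O(X)$ roundings at each of at most $P^C$ nodes. The logarithm of each district factor is Lipschitz with constant $O(\lambda)$. For large $C_4$, the resulting weight $\tilde\omega$ therefore satisfies
$$e^{-1}\omega\le\tilde\omega\le e\,\omega.$$

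For every population, working upward from the leaves, tabulate the total weight of each summary. Sampling backward through these tables draws a selection with $n$ roots in proportion to $\tilde\omega$. Accept it with probability $\omega/(e\tilde\omega)\ge e^{-2}$, and repeat otherwise. The accepted selection has exactly the law required in step (b)3.

### B.3 Computational Complexity

A population contains at most $m(2N)^{d_*+1}$ draws. The proposal and the table entries for each draw cost $m^{O(1)}P^{O(X)}$ in expectation. We have $\log N=O(t\log^3P)$ and $d_*=O(\log P)$. One iteration therefore costs
$$m^{O(1)}\exp\big(O(t\log^4P)\big)=m^{O(1)}\exp\big(O(\sqrt{\bar n}\,\log^5P)\big).$$
The factor $O(\Lambda)$ for the expected number of iterations is absorbed into this bound.
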